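# An Exponential Lower Bound for a Class of Homogeneous Models for $P_0$ and $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The homogeneous algorithm of Andersen and Ye [3] solves monotone complementarity problems (CPs) without a prior bound on a solution. For affine problems, its iteration count is polynomial in the dimension and the number of digits required. Yoshise [12] replaced its single homogenizing variable by $n$ variables. The resulting model keeps the $P_0$ property and leads to solutions of strictly feasible $P_*$ CPs, again without a big-$\mathcal M$ parameter. It is natural to ask whether this model, or a better one, can also keep the polynomial bound.

We give a negative answer for a class of models containing both. A model in the class may have any number of variables, but it evaluates the given function at one point. Its scale on constant functions is bounded by a number $V$ (Assumption 4.1), which is $O(n^2)$ in [3] and $O(1)$ in [12] for neighborhoods of fixed width. We count steps that stay in a neighborhood of the trajectory and move each original variable monotonically. The results are as follows.

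- **(a)** Suppose that a smooth model depends linearly on the function and turns affine $P_*(\kappa)$ functions into $P_0$ functions for **one** $\kappa>0$, however small. Then its trajectory regularizes each coordinate separately.
- **(b)** For every such model, there is a **monotone** linear CP of order $n$, with entries of $O(n+\log V)$ bits, that requires $2^{n-2}$ steps from the all-ones point. The same holds for models with arbitrary continuous dependence on the function value, provided they preserve the $P_0$ property.
- **(c)** On solvable monotone linear CPs with a solution of size $R$, the worst-case number of steps needed in Yoshise's model is linear in $R$, up to logarithms and a polynomial in $n$.
- **(d)** In the same sense, a modified $P_0$-preserving model achieves $R^{(1+\nu)/2}$ for any fixed $\nu\in(0,1]$. No family of models as in (b), with $V$ polynomial in $n$, achieves an exponent below $1/2$.

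Exponential lower bounds for steps confined to a neighborhood are known for the usual central paths [1, 2]. Those instances have exponentially long data, and the instances in [4] have exponentially many constraints. Ours have polynomial encoding length when $\log V$ is polynomial in $n$. The closest phenomenon is the exponential number of breakpoints of particular regularization paths [5, 8]. Yoshise's trajectory turns out to be a regularized central path of the kind studied by Zhao and Li [13], and our instance is a rescaling of Murty's matrix [10]. The new point is that admitting nonmonotone problems forces this behavior on every model in the class. Lešaja [7] takes a different route, applying the homogeneous algorithm to $P_*$ CPs under additional hypotheses.

## 2 Complementarity problems

Let $N:=\{1,\dots,n\}$ with $n\ge2$, and let $e$ be the all-ones vector. We write $\alpha_+:=\max\{\alpha,0\}$ and $\alpha_-:=\max\{-\alpha,0\}$. Quotients and minima of vectors are componentwise. For $f:\Re^n_+\to\Re^n$, consider

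$$\text{(CP)}\qquad \text{Find } y\ge0\ \text{ such that }\ f(y)\ge0,\quad y_if_i(y)=0\ \ (i\in N).$$

A point $y\ge 0$ is an *$\varepsilon$-solution* if $\|\min\{y,f(y)\}\|_\infty\le\varepsilon$.

**Definition 2.1** *For two points $y\ne y'$ in the domain of $f$, put $p_i:=(y_i-y_i')(f_i(y)-f_i(y'))$.*

**(i)** *$f$ is a $P_0$ function if every such pair has an index $i$ with $y_i\ne y_i'$ and $p_i\ge0$.*

**(ii)** *$f$ is a $P_*(\kappa)$ function if every such pair satisfies $(1+4\kappa)\sum_i(p_i)_+\ge\sum_i(p_i)_-$. It is monotone if this holds with $\kappa=0$.*

Every $P_*(\kappa)$ function is a $P_0$ function. Let $\mathcal D_\kappa$ be the set of diagonal matrices with diagonal entries in $[1,1+4\kappa]$. An affine function with matrix

$$M=\lambda\,uu^TD\qquad(\lambda\ge0,\ u\in\Re^n,\ D\in\mathcal D_\kappa)\tag{1}$$

is $P_*(\kappa)$, because $h^TDMh=\lambda(u^TDh)^2\ge0$ for all $h$.

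Our hard instances are built from

$$F_i(\zeta):=\zeta_i+2\sum_{j<i}\zeta_j-c_i,\qquad c_1:=4,\quad c_i:=4-2^{2-i}\ \ (i\ge2).$$

For positive integers $R$ and $V$, define

$$f^{R,V}(y):=GF(Gy),\qquad G:=\operatorname{diag}(4/R,\,8V,\dots,8V).\tag{2}$$

The quadratic form of the matrix of $F$ is $(e^Th)^2$, so $f^{R,V}$ is monotone. Its CP is strictly feasible and has the unique solution $(R,0,\dots,0)$. Since $f^{R,V}_1(y)=16(y_1-R)/R^2$, every $\varepsilon$-solution with $\varepsilon<8/R$ has $y_1>R/2$.

**Lemma 2.2** *Let a continuous curve in $\Re^n_+$ run from a point with $\zeta_1\le1$ to a point with $\zeta_1\ge2$. Suppose that its points with $1\le\zeta_1\le2$ satisfy*

$$|\rho_i|\le 2^{-n}/n\quad(i\ge2),\qquad\text{where }\ \rho_i:=\min\{\zeta_i,F_i(\zeta)\}.\tag{3}$$

*Then the curve cannot be cut into fewer than $2^{n-2}$ arcs on which $\zeta_n$ is monotone. Nor can it be cut into fewer than $2^{n-2}/d$ arcs on which $\zeta_n$ is a rational function of the parameter of degree at most $d$, where $d\ge1$.*

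*Proof.* For $i\ge2$ put $\xi_i:=c_i-2\sum_{j<i}\zeta_j$. Then $\zeta_i=(\xi_i)_++\rho_i$, and hence

$$\xi_2=3-2\zeta_1,\qquad \xi_{i+1}=2^{1-i}-|\xi_i|-2\rho_i.$$

Let $\bar\xi_i(\zeta_1)$ be given by this recursion with all $\rho_i=0$. By induction, $\bar\xi_i$ takes the values $\pm2^{2-i}$ alternately at the points $1+\ell2^{2-i}$, $\ell=0,\dots,2^{i-2}$, and is affine between them. Indeed, $\bar\xi_{i+1}$ equals $-2^{1-i}$ at these points and $2^{1-i}$ at their midpoints.

By (3),

$$|\zeta_n-(\bar\xi_n(\zeta_1))_+|\le(2n-3)2^{-n}/n<2^{1-n}.$$

Consider the first times at which $\zeta_1=1+\ell2^{2-n}$, for $\ell=0,\dots,2^{n-2}$. At these times $\zeta_n-2^{1-n}$ is nonzero and alternates in sign. It therefore has $2^{n-2}$ zeros that are separated by points where it is nonzero. A monotone arc contains at most one of these zeros, and a rational arc of degree at most $d$ contains at most $d$. ∎

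## 3 A class of homogeneous models

**Definition 3.1** *A homogeneous model consists of continuous maps $\pi:\Re^m_{++}\to\Re^n_+$ and $\Phi:\Re^m_{++}\times\Re^n\to\Re^m$ such that*

$$\pi(\lambda z)=\pi(z),\qquad\Phi(\lambda z,v)=\lambda\Phi(z,v)\quad(\lambda>0),\qquad z^T\Phi(z,v)=0.$$

*It replaces $f$ by $\psi_f(z):=\Phi(z,f(\pi(z)))$, and $z$ represents the point $y=\pi(z)$ of (CP).*

**(i)** *The model is linear if $\Phi(z,v)=B(z)v$, with $B$ and $\pi$ continuously differentiable.*

**(ii)** *The model is $\kappa$-admissible if $\psi_f$ is a $P_0$ function for every affine $P_*(\kappa)$ function $f$.*

A model that preserves either the $P_0$ or the $P_*$ property is $\kappa$-admissible for every $\kappa$. The model of [3] is linear and $0$-admissible. It has $z=(x,\tau)$, $\pi(z)=x/\tau$ and $\Phi(z,v)=(\tau v,-x^Tv)$.

We place Yoshise's model in a one-parameter family. For $\nu\in(0,1]$, define a smooth increasing bijection $y=g_\nu(r)$ of $(0,\infty)$ by

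$$y^\nu-1/y=r-1/r.$$

Comparing $y^\nu$ with $y$ in this equation gives

$$r\le y\le r^{1/\nu}\quad(r\ge1),\qquad r/2\le y\le r\quad(r\le1).\tag{4}$$

With $z=(x,t)\in\Re^{2n}_{++}$, $X:=\operatorname{diag}(x)$ and $T:=\operatorname{diag}(t)$, let

$$(\mathrm{HCP}_\nu)\qquad y_i=\pi_i(z):=g_\nu(x_i/t_i),\qquad\psi_f(z):=\begin{pmatrix}Tf(y)\\-Xf(y)\end{pmatrix}.$$

The model of [12] is $(\mathrm{HCP}_1)$.

Each $(\mathrm{HCP}_\nu)$ is linear and, as in [12, Lemma 3.1], preserves the $P_0$ property. To check this, write $(s,u)=\psi_f(x,t)$ and $r=x/t$. Any two points satisfy

$$(x_i-x_i')(s_i-s_i')+(t_i-t_i')(u_i-u_i')=t_it_i'(r_i-r_i')(f_i(y)-f_i(y')).$$

If $f$ is $P_0$ and $z\ne z'$, the right side is nonnegative for some $i$ with $(x_i,t_i)\ne(x_i',t_i')$. One of these two coordinates then meets Definition 2.1(i).

Trajectories are defined through the system

$$Zw=a,\qquad w-\psi_f(z)=b,\qquad(z,w)>0,\tag{5}$$

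where $Z:=\operatorname{diag}(z)$. The next lemma uses a standard continuation argument; compare [6] and [12, Theorem 4.2].

**Lemma 3.2** *If $\psi_f$ is a continuous $P_0$ function, then (5) has exactly one solution for every $(a,b)>0$.*

*Proof.* Fix $a$ and put $\Gamma(z):=a/z-\psi_f(z)$, so that (5) reads $\Gamma(z)=b$. The $P_0$ property makes $\Gamma$ injective. Its image is open by invariance of domain, and it meets $\Re^m_{++}$ because $\Gamma(\lambda e)>0$ for small $\lambda$. It remains to show that the image is relatively closed in $\Re^m_{++}$.

Suppose $\Gamma(z^k)\to b>0$. Since $(z^k)^T\Gamma(z^k)=e^Ta$, we may assume that $z^k\to z\ge0$. Let $S:=\{j:z_j=0\}$. For $j\in S$, the $j$th component of $\psi_f(z^k)$ tends to $+\infty$.

Let $\tilde z^k$ be $z^k$ with the components in $S$ replaced by $1$. Then $\psi_f(\tilde z^k)$ is bounded. If $S\neq\emptyset$, the pair $z^k,\tilde z^k$ violates the $P_0$ property for large $k$. Thus $z>0$ and $\Gamma(z)=b$. ∎

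Fix a $\kappa$-admissible model and $(a,b)>0$. Let $z(v)$ solve (5) for the constant function $f\equiv v$, and define the *response map* $Y(v):=\pi(z(v))$. Since the model evaluates $f$ only at $y=\pi(z)$, a solution of (5) for any function $f$ satisfies

$$y=Y(f(y)).\tag{6}$$

**Lemma 3.3** *Let $v,v'\in\Re^n$ and $p_i:=(Y_i(v)-Y_i(v'))(v_i-v_i')$. With $K=1+4\kappa$,*

$$K\sum_i(p_i)_+\le\sum_i(p_i)_-.\tag{7}$$

*Proof.* Put $h:=Y(v)-Y(v')$ and $u:=v-v'$. If (7) fails, then $u^TDh>0$ for some $D\in\mathcal D_\kappa$. The matrix $M:=uu^TD/(u^TDh)$ has the form (1) and satisfies $Mh=u$. Hence both $z(v)$ and $z(v')$ solve (5) for the $P_*(\kappa)$ function $f(y):=v+M(y-Y(v))$. Lemma 3.2 gives $h=0$, a contradiction. ∎

For a linear model, any positive $\kappa$ has the same effect as $\kappa=\infty$.

**Theorem 3.4** *Suppose that a linear model is $\kappa$-admissible for some $\kappa>0$. Then, for every $(a,b)>0$, each $Y_i(v)$ is a nonincreasing function of $v_i$ alone. In particular, (7) holds for every $K$.*

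*Proof.* Fix $z$. Let $A$ be the Jacobian of $\pi$ at $z$, let $B:=B(z)$, and let $C=C(v)$ be the Jacobian of $z\mapsto B(z)v$. The matrix $C(v)$ is linear in $v$.

Let $f$ be affine with matrix (1) and $f(\pi(z))=v$. The Jacobian of $\psi_f$ at $z$ is $C+BMA$. The Jacobian of a differentiable $P_0$ function on an open box has nonnegative principal minors [9], so $C+BMA$ does.

For a nonempty $S\subset\{1,\dots,m\}$, put

$$Q_S(v):=A_{\cdot S}\operatorname{adj}(C_{SS})B_{S\cdot},$$

where the adjugate of a $1\times1$ matrix is $1$. The principal minor indexed by $S$ equals $\det C_{SS}+\lambda u^TDQ_S(v)u$. Taking $\lambda=0$ and $\lambda\to\infty$ gives

$$\det C_{SS}(v)\ge0,\qquad u^TDQ_S(v)u\ge0\qquad(u,v\in\Re^n,\ D\in\mathcal D_\kappa).\tag{8}$$

We claim that $Q_S(v)$ is a nonnegative diagonal matrix.

If $|S|$ is even, then $Q_S(-v)=-Q_S(v)$, so $u^TDQ_Su=0$ for all $u$ and $D$. Since $\kappa>0$, the entries of $D$ can be varied independently. Thus $u_i(Q_Su)_i=0$ for all $u$ and $i$, and $Q_S=0$.

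If $|S|$ is odd, then $\det C_{SS}(-v)=-\det C_{SS}(v)$, so $C_{SS}$ is singular by (8). Its adjugate has rank at most one, and so does $Q_S$. Suppose $Q_S=\alpha\beta^T\ne0$. Then $(u^TD\alpha)(u^T\beta)\ge0$ for all $u$, so $D\alpha$ is a positive multiple of $\beta$ for every $D\in\mathcal D_\kappa$. This forces $\alpha$ and $\beta$ to have a single nonzero entry, in the same position and of the same sign. The claim follows.

For a positive diagonal matrix $\Omega$ and any square matrix $J$,

$$\det(\Omega+J)=\sum_S\Big(\prod_{j\notin S}\Omega_{jj}\Big)\det J_{SS}.$$

In particular, $\det(\Omega+C)>0$. Apply the expansion to $J=C+Buh^TA$ and compare the terms bilinear in $u$ and $h$. This gives

$$\det(\Omega+C)\,A(\Omega+C)^{-1}B=\sum_{S\ne\emptyset}\Big(\prod_{j\notin S}\Omega_{jj}\Big)Q_S.$$

Hence $A(\Omega+C)^{-1}B$ is nonnegative and diagonal.

Finally, $z(v)$ is the unique solution of $B(z)v+b-a/z=0$. By the implicit function theorem, $Y$ is continuously differentiable on $\Re^n$. Its Jacobian is $-A(\Omega+C)^{-1}B$, evaluated at $z=z(v)$ with $\Omega_{jj}=a_j/z_j^2$. This matrix is everywhere diagonal and nonpositive. ∎

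## 4 Main results

Let $\mathcal T\subset\Re^{2m}_{++}$ be any nonempty set, chosen independently of $f$. The *neighborhood* of the trajectory is

$$\mathcal N_f:=\{(z,w)>0:\ (Zw,\ w-\psi_f(z))=\theta(a,b)\ \text{ for some }\theta>0,\ (a,b)\in\mathcal T\}.$$

We call $\theta$ a *level* of the point. The main example is $\mathcal T_\Lambda:=[1/\Lambda,\Lambda]^{2m}$ with $\Lambda\ge2$.

A *path with $k$ steps* is a continuous curve in $\mathcal N_f$ made of $k$ arcs, on each of which every component of $y=\pi(z)$ is monotone. The search directions are unrestricted, and the level need not decrease. In the model of [3] and in $(\mathrm{HCP}_\nu)$, every arc in $\mathcal N_f$ along which $z$ or $y$ traverses a line segment is a step.

This includes the algorithm of [12] whenever its line search keeps the whole arc $(z(\alpha),w(\alpha))$ positive and in the region $\|Zw-\mu e\|\le\beta\mu$. Along such arcs, $z$ moves linearly and the residual is a positive multiple of the initial residual. The latter is proportional to a vector in $[1/2,3/2]^{2n}$. Multiplying $(z,w)$ by a suitable positive scalar leaves $y$ unchanged and puts the point in the neighborhood given by $\mathcal T_\Lambda$, with $\Lambda=\max\{2,1/(1-\beta)\}$.

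A large constant could be hidden in $\pi$, $\Phi$ or $\mathcal T$. The following assumption measures it using constant functions only.

**Assumption 4.1** *There is a positive integer $V$ with the following property. For all $\theta>0$ and $v\ge-e$, every point of level $\theta$ for the constant function $f\equiv\theta v$ satisfies, for each $i\in N$,*

**(i)** *$y_i(2+v_i)\le V$, and*

**(ii)** *$y_i\ge1/V$ if $v_i=-1$.*

**Lemma 4.2** *Let $\mathcal T=\mathcal T_\Lambda$.*

**(i)** *The model of [3] satisfies Assumption 4.1 with $V=\lceil8\Lambda^7(n+1)^2\rceil$.*

**(ii)** *$(\mathrm{HCP}_\nu)$ satisfies it with $V=\lceil(17\Lambda^5)^{1/\nu}\rceil$. Moreover, for any $f$, a point of level $\theta$ with $y_i\ge V$ has $f_i(y)\le-\theta y_i^\nu/(8\Lambda^5)$.*

*Proof.* (i) The equations are $x_i(\tau v_i+b_i)=a_i$ and $\tau(b_0-x^Tv)=a_0$. Their sum gives $e^Tx+\tau\le U:=(n+1)\Lambda^2$. The last equation and $v\ge-e$ then give $\tau\ge1/(2\Lambda U)$. Hence

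$$y_i\le2\Lambda U^2,\qquad y_iv_i\le a_i/\tau^2\le4\Lambda^3U^2.$$

If $v_i=-1$, then $x_i\ge a_i/b_i$, so $y_i\ge1/(\Lambda^2U)$.

(ii) Fix $i$, drop the index, and put $v:=f_i(y)/\theta$ and $r:=x/t$. The equations are $x(tv+b)=a$ and $t(b'-xv)=a'$, with $a,a',b,b'\in[1/\Lambda,\Lambda]$. They give $t=(a+a')/(br+b')$ and

$$v=\frac{(br+b')(ab'-a'br)}{(a+a')^2\,r}.$$

We use three consequences.

- If $r\ge2\Lambda^4$, then $ab'\le a'br/2$, so $v\le-r/(8\Lambda^5)$.
- If $v>0$, then $t\ge a'/b'$, so $rv\le a/t^2\le\Lambda^5$.
- If $v<0$, then $r>\Lambda^{-4}$.

Thus $v\ge-1$ implies $r\le8\Lambda^5$ and $r(2+v)\le17\Lambda^5$. By (4), $r/2\le y\le r\max\{1,r\}^{1/\nu-1}$, and Assumption 4.1 follows. If $y\ge V$, then $r\ge y^\nu\ge2\Lambda^4$, and the first consequence gives the last assertion. ∎

The next lemma shows that the first variable of (2) can be large only when the other complementarity conditions are nearly satisfied.

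**Lemma 4.3** *Suppose that a $0$-admissible model satisfies Assumption 4.1 and that all its response maps satisfy (7) with a given $K\ge1$. Let $R\ge16nV$ and $f=f^{R,V}$. Take a point of $\mathcal N_f$ of level $\theta$ at which $\zeta:=Gy$ has $1\le\zeta_1\le2$. Then, with $\rho_i$ as in (3),*

$$\theta\le64/R,\qquad\rho_i^2\le2V\theta+16/K\quad(i\ge2).$$

*Proof.* Let $Y$ be the response map for the right-hand side $\theta(a,b)$ of the given point, and write $f_i=f_i(y)$ and $F_i=F_i(\zeta)$. Define

$$v_i:=\begin{cases}f_i/(2\theta)&\text{if }f_i>0,\\-1&\text{if }f_i\le0,\end{cases}\qquad y':=Y(\theta v),\qquad p_i:=(y_i-y_i')(f_i-\theta v_i).$$

Assumption 4.1 applies to $y'$. By (6), the numbers $p_i$ satisfy (7).

For $i=1$ we have $f_1<0$, $y_1\ge R/4$ and $0\le y_1'\le V\le R/8$. Also $y_1f_1=\zeta_1(\zeta_1-4)\ge-4$. Therefore

$$p_1\ge\theta R/8-4.\tag{9}$$

For $i\ge2$ we claim that

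$$p_i\ge\rho_i^2/2-\theta V.\tag{10}$$

If $f_i>0$, then $p_i=\zeta_iF_i/2-\theta y_i'v_i$, which gives (10). If $f_i\le0$, the form of $F$ gives $\zeta_i\le4$ and $-4\le F_i=\rho_i\le0$. In that case $y_i\le1/(2V)$ and $1/V\le y_i'\le V$, so

$$p_i=(y_i'-y_i)(8V|F_i|-\theta)\ge4|F_i|-\theta V\ge\rho_i^2-\theta V.$$

This proves (10).

Since $K\ge1$, (7) implies $\sum_ip_i\le0$. Adding (9) and (10) gives $\theta(R/8-nV)\le4$, and hence $\theta\le64/R$. It follows that $\sum_i(p_i)_-\le4+n\theta V\le8$. Now (7) gives $p_i\le8/K$, and (10) completes the proof. ∎

**Theorem 4.4** *Suppose that a homogeneous model satisfies Assumption 4.1 and one of the following conditions.*

**(i)** *It is linear and $\kappa$-admissible for some $\kappa>0$.*

**(ii)** *It is $\kappa$-admissible with $1+4\kappa\ge32n^24^n$, as is the case if it preserves the $P_0$ property.*

*Let $R:=256Vn^24^n$ and $f:=f^{R,V}$. This is a strictly feasible monotone linear CP whose entries have $O(n+\log V)$ bits. Every path in $\mathcal N_f$ from a point with $y_1\le R/4$ to a point with $y_1\ge R/2$ has at least*

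$$2^{n-2}=\frac1{64n}\sqrt{R/V}$$

*steps. In particular, this holds for every path from $y=e$ to an $\varepsilon$-solution with $\varepsilon<8/R$.*

*Proof.* Inequality (7) holds with $K=32n^24^n$, by Theorem 3.4 in case (i) and by Lemma 3.3 in case (ii). Whenever $1\le\zeta_1\le2$, Lemma 4.3 gives

$$\rho_i^2\le128V/R+16/K=4^{-n}/n^2\qquad(i\ge2).$$

Lemma 2.2 now applies to the curve $\zeta=Gy$. ∎

Higher-order steps do not remove the obstruction. If the components of $y$ are rational of degree at most $d$ on each arc, Lemma 2.2 still requires $2^{n-2}/d$ arcs.

For $(\mathrm{HCP}_\nu)$, the dependence on $R$ can be determined up to logarithms.

**Theorem 4.5** *Consider $(\mathrm{HCP}_\nu)$ with $\mathcal T=\mathcal T_\Lambda$ and $V$ as in Lemma 4.2(ii). Let*

$$R:=\big\lceil1024\Lambda^5V(n2^n)^{2/(1+\nu)}\big\rceil,\qquad f:=f^{R,V}.$$

*Every path in $\mathcal N_f$ from $y_1\le R/4$ to $y_1\ge R/2$ has at least $2^{n-2}$ steps. For fixed $\nu$ and $\Lambda$, this is $\Omega(R^{(1+\nu)/2}/\log R)$.*

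*Proof.* Suppose $1\le\zeta_1\le2$. Then $y_1\ge R/4\ge V$ and $y_1|f_1(y)|\le4$. Lemma 4.2(ii) gives

$$\theta\le32\Lambda^5/y_1^{1+\nu}\le512\Lambda^5/R^{1+\nu}.$$

By Theorem 3.4, Lemma 4.3 applies with every $K$. Hence $\rho_i^2\le2V\theta\le4^{-n}/n^2$ for $i\ge2$, and Lemma 2.2 applies. The last assertion uses $n\le\log_2R$. ∎

**Theorem 4.6** *Let $f(y)=My+q$ be monotone, and suppose that (CP) has a solution $\hat y$. Put $W:=n+\sum_i\hat y_i^{1+\nu}$. For $\varepsilon\in(0,1)$, a Newton method that uses no bound on $\hat y$ produces a path for $(\mathrm{HCP}_\nu)$, with $\mathcal T=\mathcal T_2$, from $z=e$ to an $\varepsilon$-solution in*

$$O\left(\sqrt{W/\nu}\ \log\frac{W(2+\|f(e)\|)}{\varepsilon}\right)$$

*steps.*

*Proof.* We use a short-step analysis in local norms, in the manner of [11]. Define

$$h_i(y):=y_i^\nu-1/y_i,\qquad H(y):=\operatorname{diag}(\nu y_i^{\nu-1}+y_i^{-2}),$$

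$$E(y,\theta):=4f(y)/\theta+h(y),\qquad\delta(y,\theta):=\|H(y)^{-1/2}E(y,\theta)\|.$$

Start with $y=e$ and $\theta=160(1+\|f(e)\|)$, so that $\delta\le1/40$.

*One step.* First decrease $\theta$ to $\theta/(1+\sigma)$, where

$$\sigma:=\frac1{20(1+\|H^{-1/2}h\|)}.$$

This changes $E$ to $(1+\sigma)E-\sigma h$, and $\delta\le1/10$ throughout the decrease.

Next solve $(4M/\theta+H)\Delta=-E$ and move along $y+\alpha\Delta$, $0\le\alpha\le1$. Monotonicity gives $\|H^{1/2}\Delta\|\le\delta$, so $|\Delta_i|\le\delta y_i$. The ratio $H_{ii}(y+\alpha\Delta)/H_{ii}(y)$ therefore lies between $(1+\alpha\delta)^{-2}$ and $(1-\alpha\delta)^{-2}$. From

$$E(y+\alpha\Delta,\theta)=(1-\alpha)E+\int_0^\alpha\big(H(y+\lambda\Delta)-H(y)\big)\Delta\,d\lambda$$

we obtain

$$\delta(y+\alpha\Delta,\theta)\le(1+\delta)\left((1-\alpha)\delta+\frac{\alpha^2\delta^2}{1-\delta}\right).$$

This is at most $1/9$ on the segment and at most $1/40$ at its end.

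*The path lies in the neighborhood.* Given $(y,\theta)$ with $\delta\le1/9$, set

$$r_i:=g_\nu^{-1}(y_i),\qquad t_i:=\frac2{1+r_i},\qquad x_i:=r_it_i,\qquad w=(s,u):=\psi_f(z)+\theta e.$$

Since $4f_i(y)/\theta=1/r_i-r_i+E_i$, direct calculation gives

$$x_is_i=\theta(1+\omega_i),\qquad t_iu_i=\theta(1-\omega_i),\qquad\omega_i:=\frac{r_iE_i}{(1+r_i)^2}.$$

We have $H_{ii}\le2$ if $y_i\ge1$, and $H_{ii}\le8/r_i^2$ otherwise, by (4). Thus $|E_i|\le3\delta(r_i+1/r_i)$ and $|\omega_i|\le1/3$. Hence $(z,w)\in\mathcal N_f$.

*The number of steps.* Since $\sqrt{H_{ii}}\le1/y_i+y_i^\nu$, we can write

$$4f_i(y)/\theta=(1+\eta_i)/y_i-(1-\eta_i)y_i^\nu,\qquad|\eta_i|\le1/3.\tag{11}$$

Monotonicity gives $(y-\hat y)^Tf(y)\ge(y-\hat y)^Tf(\hat y)\ge0$. With $P:=\sum_iy_i^{1+\nu}$, substitution of (11) yields

$$P\le2n+2\sum_iy_i^\nu\hat y_i.$$

Distinguishing whether $\hat y_i\le y_i/4$, we get $y_i^\nu\hat y_i\le y_i^{1+\nu}/4+4\hat y_i^{1+\nu}$. Therefore $P+n\le16W$, and

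$$\|H^{-1/2}h\|^2=\sum_i\frac{(y_i^{1+\nu}-1)^2}{\nu y_i^{1+\nu}+1}\le\frac{P+n}\nu\le\frac{16W}\nu.$$

It follows that $\sigma\ge\sqrt{\nu/W}/100$ at every step.

By (11), $y_if_i(y)\le\theta/3$ and $f_i(y)\ge-6\theta W$. So $y$ is an $\varepsilon$-solution once $\theta\le\varepsilon^2/(6W)$, and the stated bound follows. ∎

## 5 Concluding remarks

For fixed $\nu$ and $\Lambda$, consider the instances of Theorem 4.5 with $\varepsilon=1/R$. The least number of steps lies between constant multiples of $R^{(1+\nu)/2}/\log R$ and $R^{(1+\nu)/2}\log R$. The exponent of the solution size is therefore exactly $1$ for Yoshise's model. By Theorems 4.4 and 4.6, its infimum over the $P_0$-preserving models of Definition 3.1 with $V$ polynomial in $n$ is exactly $1/2$.

A known bound $\|\hat y\|_\infty\le\mathcal M$ removes the obstruction, since Theorem 4.6 applied to $f(\mathcal My)$ has $W\le2n$. The lower bounds thus measure the cost of doing without such a bound. They do not cover data-dependent rescaling, models that evaluate $f$ at several points, or line searches that jump across points outside the neighborhood.

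For models that are nonlinear in $f$ and designed for one fixed large $\kappa$, Theorem 4.4(ii) gives only $\Omega(\sqrt\kappa/\log\kappa)$ steps, in dimension $O(\log\kappa)$. We do not know whether such a model can attain a bound polynomial in $\kappa$ and the encoding length.
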